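# How Many Responses Are Needed to Detect and Localize a Change in a Conditional Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change points in the law of a response given covariates, when all $n$ covariates are available and responses must be requested one at a time. The covariates are i.i.d. on $[0,1]^p$ with a density bounded above and below. A single change occurs in the middle half of the sequence, and the change in the conditional mean embedding is $b$-Hölder with $L^2$ norm at least $\kappa$, for known $b$ and $\kappa$. Put $N=\kappa^{-p/b}$. Once $n$ exceeds a constant multiple of the sample size necessary with complete data, we detect the change from
$$O\big(\kappa^{-2}\log(1/\kappa)+\kappa^{-4}\min\{1,N/n\}\big)$$
responses. The exponent thus never exceeds 4, whereas any procedure that acquires whole pairs needs order $\kappa^{-2-p/(2b)}$ of them. The bound is optimal up to constants among all adaptive strategies, unless $n$ is close to $N$, where it is optimal up to a logarithm. For localization, we determine the trade-off between accuracy and number of responses, down to the order of accuracy attainable with complete data. These bounds match up to constants at coarse and at fine accuracies, and up to a squared logarithm in between.

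## 1 Introduction

Change point (CP) analysis for paired data asks whether, and when, the law of a response $y_t$ given covariates $x_t$ changes along a sequence. The two halves of a pair often have very different costs. A deployed classifier logs every input, but a label requires an annotator. A biobank records the characteristics of every donor, but an assay consumes a stored specimen. In both examples the covariates of the whole period are at hand, and any response can be obtained afterwards at a price.

Nie and Nicolae [20] formulated the conditional CP problem under random design and proposed a kernel scan statistic for it. They asked whether a method built for the conditional distribution can outperform one that treats $(x,y)$ as a single variable. When the covariate law is constant, the conditional and joint null hypotheses coincide, so it is not obvious where a large advantage could come from.

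We show that there is a large advantage in the number of responses required. The covariates alone say nothing about the change, but they show which responses are worth comparing, and this moves the curse of dimensionality from the responses to the covariates. For example, detecting a Lipschitz change of size $\kappa$ in 20 dimensions takes order $\kappa^{-12}$ pairs. With the same order of covariates, order $\kappa^{-4}$ responses are necessary and sufficient.

We work with i.i.d. covariates whose density is bounded above and below, and with one interior change of known smoothness and minimal size. In this setting we (i) give a test whose number of responses is optimal up to constants, outside a narrow range of $n$; (ii) give a localization method whose number of responses is optimal up to a squared logarithm, and up to constants in two of its three regimes; and (iii) prove that the factor $\log(1/\kappa)$ in these bounds is unavoidable however many covariates there are. The upper bounds extend to semi-metric covariate spaces with a doubling small ball function. They need no smoothness of the conditional distributions apart from that of the change.

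## 2 Related Work

**Change points with complete data.** Nie and Nicolae [20] study the large sample behavior of their statistic at a fixed split. Changes in nonparametric regression are treated in [19], and a model-X approach is given in [9]. Optimal rates for unpaired sequences appear in [18, 21]. We claim no novelty for the complete-data rates that serve as our benchmarks: the detection rate is classical [10], and the localization rate has the form found for likelihood-free testing in [7].

**Adaptive sampling in time.** Locating a jump by adaptive queries goes back to [3]; see [14] and, for multiple changes, [8]. These models have no covariates besides the location, so there is no unknown function of $x$ to be learned. Our search combines the multiplicative updates of [3] with the device, used in [6], of setting candidates aside for a second pass.

**Active testing.** The closest idea is that of Balcan et al. [2], who test properties such as being a union of intervals with few labels by querying nearby points of a large unlabeled sample; see also [1]. Their model has no change point, and their label bounds do not address the trade-off studied here. The two-sample test of [17] queries group membership, and [22] develops labeling strategies for drifting streams. For *estimating* a Hölder function, active sampling does not improve the minimax rate [4].

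**Collections of distributions.** After binning, our detection problem resembles testing a collection of distributions by queries [5, 16] or searching among biased coins [11, 15]. Here each coin can be tossed only as often as the covariates allow, and the coins belong to nested partitions. Our screening step is a version of successive halving [12]. We also use the sample-split witness of [13] and the random bump priors of [10].

## 3 Problem Statement

The covariates $x_1,\dots,x_n\in\mathcal X$ are i.i.d. from an unknown $F_X$. Given the covariates, the responses are independent, with $y_t\sim F^0_{Y|X=x_t}$ for $t\le\tau^*$ and $y_t\sim F^1_{Y|X=x_t}$ for $t>\tau^*$, where $n/4\le\tau^*\le3n/4$. Let $k_Y$ be a kernel on $\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H$. Following [20], define
$$f_i(x)=\mathbb E_{Y\sim F^i_{Y|X=x}}[k_Y(Y,\cdot)],\qquad g=f_1-f_0,\qquad \Delta=\mathbb E_{X\sim F_X}\|g(X)\|_{\mathcal H}^2 .$$
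A linear kernel on bounded responses measures changes in the conditional expectation. A characteristic kernel measures changes in the whole conditional distribution.

**Procedures.** A procedure with *budget* $B$ sees all covariates and requests at most $B$ responses. Each request may depend on the covariates, on earlier answers and on auxiliary randomness. There are two tasks.

- (Detection) Test $H_0:F^0=F^1$ with level at most $1/10$ and power at least $9/10$.
- (Localization) For an integer $r\ge1$, return $\hat\tau$ with $\mathbb P(|\hat\tau-\tau^*|\le r)\ge9/10$. We call $r$ the *accuracy*.

A procedure is *pairwise* if it learns $x_t$ only when it requests $y_t$. It may still choose times adaptively. This describes a method that regards $(x_t,y_t)$ as one indivisible observation.

**Notations.** Write $z_t=(x_t,y_t)$ and $a\wedge b=\min\{a,b\}$. The symbols $\mathbb E^0,\mathbb E^1$ denote expectation for one pair before and after the change. The relations $\lesssim$ and $\asymp$ hide constant factors.

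## 4 Methodology

The method takes a partition of $\mathcal X$ into cells $A_1,\dots,A_M$ and a map $\Phi(x,y)$ into the unit ball of a separable Hilbert space. The basic choice is $\Phi(x,y)=k_Y(y,\cdot)$. Put
$$q_c=F_X(A_c),\qquad \gamma_c=\tfrac12\big(\mathbb E^1[\Phi\mid x\in A_c]-\mathbb E^0[\Phi\mid x\in A_c]\big),\qquad a_c=\|\gamma_c\|\le1 .$$
It also takes a lower bound $\varepsilon$ on $M^{-1}\sum_ca_c^2$, and constants $K,C_0,C_1$ that are fixed in Appendix A.

We first give each observation an independent uniform tag with $\lceil\max\{K,4C_0\}\rceil$ possible values, and split each cell by tag. From here on in the method, $M$ counts the split cells. This multiplies $M$ by a constant and ensures that every value $a_c$ occurs at least $K$ times.

At each end of the sequence we reserve three segments of length $\lfloor n/24\rfloor$, for *screening*, *reference* and *calibration*. The left ones precede the change and the right ones follow it. Set
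$$n_0=\lfloor n/24\rfloor\wedge\lfloor M/\varepsilon\rfloor,\qquad \lambda=n_0/M,\qquad r_0=1/(\lambda\varepsilon^2).$$
We will compare blocks of $\ell$ consecutive observations, where
$$C_0r_0\le\ell\le n_0,\qquad J=\lfloor\log_2(\ell/(C_0r_0))\rfloor. \tag{1}$$

### 4.1 Screening the cells

The aim is to keep a fraction of order $2^{-J}$ of the cells, together with the same fraction of the signal $M\varepsilon$. A random subset may fail, because the signal can lie in a few cells. We use a tournament.

**One round.** A *contrast* in cell $c$ is $\xi=[\Phi(z')-\Phi(z)]/2$, where $z,z'$ are unused observations in that cell from the left and right screening segments. A round of size $m\ge1$ uses $3m$ contrasts. Let $e$ be the unit vector along the sum of the first $m$, or zero if this sum vanishes. Convert each remaining contrast into a random sign with mean $\langle e,\xi\rangle$. Divide these signs into two groups of $m$ and take the majority in each, breaking ties at random. The cell *wins* if the two majorities agree. A round of size 0 is a fair coin toss.

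A cell without signal wins with probability exactly $1/2$, and no cell does worse. Weak cells are therefore thinned without bias, while strong cells are retained.

---
**Algorithm 1** Screening

**input:** $J$.
**output:** a set $S$ of cells.
**pre-compute:** $\mu=K/(M\varepsilon)$, $m_j=\lfloor2^j\mu\rfloor$, and independent uniform variables $U_c\in[0,1]$.

1. Take the cells in increasing order of $U_c$. Each plays rounds of sizes $m_1,\dots,m_J$ until it loses. If it never loses, add it to $S$.
2. Halt as soon as $|S|$ would exceed $C_1M2^{-J}$, the number of requests would exceed $C_1\varepsilon^{-1}\log(1/\varepsilon)$, or a round lacks unused observations.

---

### 4.2 Detection and localization

**The witness.** Take $n_0$ observations from each reference segment. Let $\hat\gamma_c$ be the sum of $\Phi(z_t)$ over the right ones that lie in cell $c$, minus the same sum over the left ones. Define
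$$W(x,y)=\sum_{c\in S}\mathbb I(x\in A_c)\langle\hat\gamma_c,\Phi(x,y)\rangle .$$
We evaluate $W$ lazily. If the cell of $x_t$ is outside $S$ or has no reference observation, then $W(z_t)=0$ and nothing is requested. Otherwise we request $y_t$ and any reference responses in that cell not yet obtained. The *score* of a block is the sum of $W$ over it.

**Detection.** Set $\ell=n_0$ and take a block from each calibration segment. Let $D_i$ be the value of $W$ at the $i$-th right observation minus its value at the $i$-th left one. Reject if $\sum_iD_i>(10\sum_iD_i^2)^{1/2}$.

**Localization.** Set $\ell=\lfloor r/2\rfloor\wedge n_0$. The *bit* of a block is 1 if its score exceeds the average score of a left and a right calibration block, and 0 otherwise. Cover the range of $\tau^*$ by consecutive intervals $1,\dots,H$ of length $r$. Each contains two disjoint blocks, and so supplies two bits.

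---
**Algorithm 2** Search

**input:** two bits for each of $H$ intervals, evaluated on demand.
**output:** $\hat\tau$.

1. Give each interval weight 1.
2. Repeat $\lceil4\log_2(2H)\rceil$ times, or until all weights vanish. Choose a weighted median $i$ of positive weight, put it on a list, and set its weight to 0. Read its first bit. Halve the weights to the right of $i$ if the bit is 1, and those to the left otherwise.
3. Add the neighbors of all listed intervals to the list, sort it as $i_1<\dots<i_k$, and read the second bits.
4. Choose $s\in\{0,\dots,k\}$ to minimize their disagreements with the pattern of $s$ zeros followed by ones. Return the last time in interval $i_{\max\{s,1\}}$.

---

**Summary of algorithm and complexity.** Both tasks run Algorithm 1 and then evaluate the witness. If $r<M\le n/100$, we localize twice: first to accuracy of order $M$ using odd times, and then within the resulting range using even times. If the budget would be exceeded, we stop and accept $H_0$ or return an arbitrary time. Besides assigning covariates to cells, the method uses only inner products among requested observations. With the features used below, it evaluates $k_Y$ at most $B^2$ times.

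## 5 Theory

Proofs of the upper bounds are in Appendix A, and proofs of the lower bounds in Appendix B.

**Assumption 1** (design). *$\mathcal X=[0,1]^p$, and $F_X$ has a density between $1/L$ and $L$.*

**Assumption 2** (smoothness of the change). *On every cube of side $h$, $g$ is uniformly within $Lh^b$ of an $\mathcal H$-valued polynomial of degree less than $b$.*

**Assumption 3** (kernel). *$k_Y$ is measurable and positive definite, $\mathcal H$ is separable, $k_Y(y,y)\le1$, and $y\mapsto k_Y(y,\cdot)$ is not constant.*

**Remark 5.1.** Assumption 2 follows from Hölder smoothness of any order $b>0$. The function $f_0$ may be any measurable function.

Let $\mathcal C(\kappa)$ consist of the models satisfying Assumptions 1–3 with $\Delta\ge\kappa^2$. Let $B_{\rm det}$ and $B_{\rm loc}(r)$ be the smallest budgets with which the two tasks can be solved uniformly over $\mathcal C(\kappa)$ and $\tau^*$, and $\infty$ if there is none. Put
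$$N=\kappa^{-p/b},\qquad r_*=\kappa^{-2}+\frac{N}{n\kappa^4}.$$
In Theorems 5.1–5.3 we assume $\kappa\le\kappa_0$. The positive constants $\kappa_0,c,C$ depend only on $p,b,L,k_Y$, and $c_\delta$ also depends on $\delta\in(0,1)$.

**Theorem 5.1** (detection).

*(1) If $n\ge C\sqrt N/\kappa^2$, then*
$$B_{\rm det}\le C\Big[\kappa^{-2}\log(1/\kappa)+\kappa^{-4}\min\{1,N/n\}\Big].$$

*(2) For every $n$,*
$$B_{\rm det}\ge c\Big[\kappa^{-2}\log(1/\kappa)+\frac{\kappa^{-4}}{n/N+\log N}\Big].$$
*If $n\le N^{1-\delta}$, then also $B_{\rm det}\ge c_\delta\kappa^{-4}$.*

The bounds match up to constants when $n\ge N\log N$ or $n\le N^{1-\delta}$, and up to a factor $\log N$ otherwise.

**Theorem 5.2** (localization). *Let $1\le r\le n/20$ and*
$$\mathcal B(r)=\kappa^{-2}\log\frac{n}{\kappa r}+\kappa^{-4}\log\Big(1+\frac{n\wedge N}{r}\Big).$$

*(1) If $r\ge Cr_*$, then $B_{\rm loc}(r)\le C\mathcal B(r)$.*

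*(2) Always $B_{\rm loc}(r)\ge c\,\mathcal B(r)/\log^2(1/\kappa)$. If $r\ge N/\kappa^2$ or $r\le N^{1-\delta}$, then $B_{\rm loc}(r)\ge c_\delta\mathcal B(r)$.*

**Theorem 5.3** (benchmarks). *Let $1\le r\le n/20$.*

*(1) A pairwise procedure that solves either task over $\mathcal C(\kappa)$ has $B\ge c\sqrt N/\kappa^2$.*

*(2) Even with all $n$ responses, detection requires $n\ge c\sqrt N/\kappa^2$, and localization requires $r\ge cr_*$.*

**Remark 5.2.** By Theorem 5.3, the conditions on $n$ and $r$ in the upper bounds are necessary up to constants. At the detection boundary $n\asymp\sqrt N/\kappa^2$, a constant fraction of the responses is needed if $p<4b$. If $p>4b$, only $\kappa^{-4}\asymp n^{8b/(4b+p)}$ are needed. Solving Theorem 5.1 for $\kappa$ shows that the smallest detectable $\Delta$ is, up to logarithmic factors,
$$\max\Big\{n^{-\frac{4b}{4b+p}},\ B^{-1/2}\wedge(nB)^{-\frac{2b}{4b+p}},\ B^{-1}\Big\}.$$
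The term in $nB$ is the classical rate with effective sample size $\sqrt{nB}$.

**Remark 5.3.** The function $\mathcal B(r)$ has three regimes. Above $N/\kappa^2$, halving $r$ costs order $\kappa^{-2}$ responses, as for a scalar mean. Between $N$ and $N/\kappa^2$, more and more cells must be learned, and the cost grows like $\kappa^{-4}N/r$. Below $N$, a block misses most cells, and halving $r$ costs order $\kappa^{-4}$.

The upper bounds follow from a statement that needs no geometry.

**Assumption 4** (resolution). *A partition and a map $\Phi$ as in Section 4 are known, with $1/(\Gamma M)\le q_c\le\Gamma/M$ for all $c$ and $M^{-1}\sum_ca_c^2\ge\varepsilon$, for known $\Gamma$ and $\varepsilon\le1/2$.*

**Theorem 5.4.** *Under Assumption 4, there is $C=C(\Gamma)$ such that the following hold.*

*(1) If $n\ge C\sqrt M/\varepsilon$, detection is possible with budget $C[\varepsilon^{-1}\log(1/\varepsilon)+\varepsilon^{-2}\min\{1,M/n\}]$. The level is at most $1/10$ for every $F_X$ and every $F^0=F^1$.*

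*(2) If $C[\varepsilon^{-1}+M/(n\varepsilon^2)]\le r\le n/20$, localization is possible with budget $C[\varepsilon^{-1}\log(n/(\varepsilon r))+\varepsilon^{-2}\log(1+(n\wedge M)/r)]$.*

**Proposition 1.** *Suppose Assumption 3 holds and $\Delta\ge\kappa^2$ with $\kappa\le1/2$. Then Assumption 4 holds with $\varepsilon\asymp\kappa^2$ and $\Gamma\asymp1$ in each of the following cases.*

*(1) Assumptions 1 and 2 hold. Here $M\asymp N$.*

*(2) $(\mathcal X,d)$ is a semi-metric space satisfying the triangle inequality, every ball of radius $h$ has probability of order $\varrho(h)>0$, $\varrho(2h)\lesssim\varrho(h)$, and $\|g(x)-g(x')\|\le Ld(x,x')^b$. Here $M\asymp1/\varrho(\kappa^{1/b})$.*

**Corollary 1** (no smoothness). *Fix $\kappa\le1/2$ and suppose Assumptions 1 and 3 hold. There is one sequence of procedures with the following property. For each fixed $(F_X,F^0,F^1)$ with $\Delta\ge\kappa^2$ and all sufficiently large $n$, it detects the change with budget $C\kappa^{-2}\log(1/\kappa)$, and localizes it to accuracy $C\kappa^{-2}$ with budget $C\kappa^{-2}\log n$. Here $C$ depends only on $L$.*

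## 6 Conclusion and Discussion

In the model studied here, treating covariates and responses differently gives a polynomial advantage. With enough covariates, the number of responses needed for detection falls from order $\kappa^{-2-p/(2b)}$ to order $\kappa^{-2}\log(1/\kappa)$, and no further.

Logarithmic gaps remain for detection when $n$ is close to $N$, and for localization at intermediate accuracies. Our procedures assume a constant covariate law, retrospective access to responses, and knowledge of $\kappa,b,L$. Their constants are not optimized and depend on the dimension, and we have not evaluated them empirically.

## Appendix A: Proofs of the Upper Bounds

In Sections A.1–A.4, Assumption 4 is in force. Constants are chosen in this order: a small $\eta$; then $K$ and $C_1$; then a large $R$; and finally $C_0\ge1$. Since $\lambda\varepsilon\le1$, condition (1) gives
$$2^J\le\lambda^2\varepsilon^2M/C_0\le M,\qquad 2^J\mu\le K\lambda^2\varepsilon/C_0\le K\lambda/C_0. \tag{2}$$

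### A.1 Screening

**Lemma A.1.** *There are $K,C_1$ depending only on $\eta$ such that, for $C_0$ large enough, Algorithm 1 returns $S$ with $\sum_{c\in S}a_c^2\ge2^{-J}M\varepsilon/2$ with probability at least $1-\eta$.*

*Proof.* Given the cell memberships, the contrasts are independent, and those in cell $c$ are identically distributed with mean $\gamma_c$ and norm at most 1. Extend them to infinite sequences. We analyze the tournament without halting, and bound the probability that it halts too soon.

*One round.* Given $e$, the signs are i.i.d. with mean $\beta=\langle e,\gamma_c\rangle$. If $v(\beta)$ is the mean of their majority, the winning probability is $\frac12+\frac12\mathbb Ev(\beta)^2$. Pinsker's inequality gives $v(\beta)^2\le2m\beta^2\le2ma_c^2$.

By Chebyshev's inequality, the mean of the first $m$ contrasts is within $a_c/4$ of $\gamma_c$, except with probability $16/(ma_c^2)$. On that event $\beta\ge a_c/2$, and each majority is positive except with probability $4/(ma_c^2)$. Put $t_c=\mu a_c^2$. The probability $s_j$ of winning round $j$ therefore satisfies
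$$\max\Big\{\frac12,\ 1-\frac{48}{2^jt_c}\Big\}\le s_j\le\frac12+2^jt_c .$$
This also holds when $m_j=0$, since then $2^jt_c<1$.

*Several rounds.* Let $\pi_j(c)=s_1\cdots s_j$ and $\tilde t_c=t_c\wedge1$. We claim that
$$\max\{2^{-j},\ \tilde t_c/384\}\le\pi_j(c)\le110\,(2^{-j}+\tilde t_c). \tag{3}$$
This is clear if $t_c=0$. Otherwise let $i_0\ge0$ be minimal with $2^{i_0}t_c\ge96$. The rounds up to $i_0$ contribute at least $2^{-i_0}\ge\tilde t_c/192$, and the later ones at least $1-\sum_{i>i_0}48/(2^it_c)\ge1/2$.

For the upper bound we may assume $t_c\le1$. Let $i_1\le j$ be maximal with $2^{i_1}t_c\le1$. Then
$$\pi_j(c)\le2^{-i_1}\prod_{i\le i_1}(1+2^{i+1}t_c)\le \exp(4)\,2^{-i_1},\qquad 2^{-i_1}\le\max\{2^{-j},2t_c\}.$$

*Early cells.* We have $\sum_c\tilde t_c\ge K$. Indeed $\sum_ct_c\ge K$, and if some $t_c$ exceeds 1, then at least $K$ of them do. Call $c$ *early* if $U_c\le K/\sum_{c'}\tilde t_{c'}$. Early cells are processed first.

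By (3), the expected number of early cells winning $j$ rounds is at most $110(M2^{-j}+K)$. For $j=J$ this is at most $110(K+1)M2^{-J}$. The expected number of requests for early cells is at most a constant times
$$\sum_{j\le J:\ 2^j\mu\ge1}2^j\mu\,(M2^{-j}+K)\lesssim\frac K\varepsilon\log\frac{2K}\varepsilon+\frac{K^2}\varepsilon ,$$
because $2^J\mu\le M\mu=K/\varepsilon$. By Markov's inequality, for large $C_1$ neither cap interrupts the early cells, except with probability $\eta/3$.

Now let $T$ be the sum of $\tilde t_c/\pi_J(c)$ over the early cells that win all $J$ rounds. Its terms are independent and at most 384, and $\mathbb ET=K$. Hence $T\ge K/2$ except with probability $1536/K$, which is at most $\eta/3$ for large $K$. Since $\pi_J(c)\ge2^{-J}$, these cells then have $\sum a_c^2\ge2^{-J}T/\mu\ge2^{-J}M\varepsilon/2$.

*Supply of observations.* If $2^J\mu<1$, no observation is used. Otherwise (2) gives $\lambda\ge(C_0/(K\varepsilon))^{1/2}$. A cell needs at most $6\cdot2^J\mu\le6K\lambda/C_0\le\lambda/(2\Gamma)$ observations on each side. Its supply is binomial with mean at least $\lambda/\Gamma$, so it is short on a given side with probability at most $\exp(-\lambda/(8\Gamma))$.

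Which cells reach a round of positive size is decided by coin tosses, independently of the data. Their expected number is at most $2M\mu=2K/\varepsilon$. A shortage thus has probability at most
$$(4K/\varepsilon)\exp\{-(C_0/(K\varepsilon))^{1/2}/(8\Gamma)\}.$$
For large $C_0$ this is below $\eta/3$, uniformly in $\varepsilon\le1/2$. ∎

### A.2 The witness

Regard $W$ as a fixed function, defined from all reference responses whether requested or not. Put
$$G=\mathbb E^1W-\mathbb E^0W=2\sum_{c\in S}q_c\langle\hat\gamma_c,\gamma_c\rangle,\qquad V=\sum_{c\in S}q_c\|\hat\gamma_c\|^2 .$$
Then $\mathbb E^iW^2\le V$ for $i=0,1$.

**Lemma A.2.** *For $C_0$ large enough, $G>0$ and $\ell G^2\ge RV$ with probability at least $1-2\eta$.*

*Proof.* Condition on a set $S$ as in Lemma A.1, and let $A=\sum_{c\in S}a_c^2$. Then
$$|S|\le2C_1A/\varepsilon,\qquad \lambda A\ge C_0M/(2\varepsilon\ell)\ge C_0/2 .$$
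Implied constants in this proof do not depend on $C_0$. Since $\mathbb E\hat\gamma_c=2n_0q_c\gamma_c$ and $G$ is a sum over independent reference observations,
$$\mathbb EG=4n_0\sum_Sq_c^2a_c^2\asymp\frac{\lambda A}M,\qquad \operatorname{Var}G\le8n_0\sum_Sq_c^3a_c^2\lesssim\frac{\lambda A}{M^2}.$$
So $G\gtrsim\lambda A/M$ except with probability $O(1/C_0)$. Also
$$\mathbb EV\le\sum_Sq_c(4n_0^2q_c^2a_c^2+2n_0q_c)\lesssim\frac{\lambda^2A+\lambda|S|}M\lesssim\frac{\lambda A}{M\varepsilon}.$$
By Markov's inequality, with conditional probability at least $1-\eta$ we obtain $\ell G^2/V\gtrsim\ell\varepsilon\lambda A/M\ge C_0/2$. ∎

**Lemma A.3.** *Suppose at most $k$ disjoint blocks outside the screening and reference segments are scored, each chosen without looking at its own covariates. The expected number of requests, including screening, is at most a constant times*
$$\varepsilon^{-1}\log(1/\varepsilon)+k\varepsilon^{-1}+\varepsilon^{-2}\big[\min\{k,M/\ell\}+k\min\{1,M/n\}\big]. \tag{4}$$

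*Proof.* Let $\nu_c$ be the number of reference observations in cell $c$, so that $\mathbb E[\nu_c\mid S]\lesssim\lambda$. Given the screening and reference data, the blocks contain at most $k\ell q_c$ observations in cell $c$ in expectation. The conditional expected cost of scoring is thus at most
$$\sum_{c\in S}\big[\nu_c\min\{1,k\ell q_c\}+k\ell q_c\min\{1,\nu_c\}\big].$$
The cap in Algorithm 1 gives $|S|\lesssim M/(\varepsilon^2\lambda\ell)$. Taking expectations gives a bound of order $\varepsilon^{-2}[\min\{k,M/\ell\}+k\min\{1,1/\lambda\}]$. Finally, $1/\lambda\lesssim\varepsilon+M/n$. ∎

### A.3 The search

**Lemma A.4.** *Let interval $i^*$ contain $\tau^*$. Suppose the bits are independent, and each bit of an interval $i\ne i^*$ differs from $\mathbb I(i>i^*)$ with probability at most $\alpha\le1/16$. Algorithm 2 reads $O(\log(2H))$ bits and has $|\hat\tau-\tau^*|\le r$ except with probability $10\alpha+8\sqrt\alpha$.*

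*Proof.* Let $k_0=\lceil4\log_2(2H)\rceil$. Each repetition of step 2 leaves at most half of the total weight untouched and at least halves the rest, so the total shrinks by a factor $3/4$. No bit is read twice. By Markov's inequality, except with probability $10\alpha$, at most $k_0/10$ of the bits read outside $i^*$ are wrong. If $i^*$ were then never listed, its final weight would be at least $2^{-k_0/10}>H(3/4)^{k_0}$, which is impossible.

So the final list contains $i^*=i_u$ and its neighbors. The second bits are independent of the list. A minimizer $s>u$ requires at least half of the bits at positions $u+1,\dots,s$ to be wrong, which has probability at most $(2\sqrt\alpha)^{s-u}$. The case $s<u-1$ is symmetric. Summing, $s\in\{u-1,u\}$ except with probability $8\sqrt\alpha$. The selected interval is then $i^*-1$ or $i^*$. ∎

### A.4 Proof of Theorem 5.4

We have $r_0\asymp\varepsilon^{-1}+M/(n\varepsilon^2)$. The hypotheses with $C$ large, together with $M\ge4C_0$, ensure (1) for the stated choices of $\ell$. On the event of Lemma A.2, Chebyshev's inequality shows that the score of a block lying on one side of the change differs from its mean by less than $\ell G/4$, except with probability $16/R$.

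*Detection.* Under $H_0$, given $W$, the $D_i$ are independent and symmetric. Conditioning on their absolute values, Chebyshev's inequality bounds the rejection probability by $1/10$. Stopping at the budget can only reduce it.

Under the alternative, $\sum D_i\ge\ell G/2$ except with probability $32/R$. Since $\mathbb E\sum D_i^2\le4\ell V$, we also have $10\sum D_i^2<\ell^2G^2/4$ except with probability $160/R$. The test rejects when both hold. Formula (4) with $k=2$ and $\ell=n_0$ has the asserted order.

*Localization.* Except with probability $32/R$, the calibration threshold is within $\ell G/4$ of the midpoint of the two mean scores. Given $W$ and such a threshold, Lemma A.4 applies with $\alpha=16/R$. The cost follows from (4) in three cases.

- If $r\ge M$, then $k\lesssim\log(n/r)$, $M/\ell\lesssim M/r+\varepsilon$ and $kM/n\lesssim M/r$. Moreover $M/r\asymp\log(1+(n\wedge M)/r)$.
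- If $r<M$ and $M>n/100$, then $k\lesssim\log(1+(n\wedge M)/r)$, and (4) is $O(k\varepsilon^{-2})$.
- If $r<M\le n/100$, the first stage costs $O(\varepsilon^{-1}\log(n/(\varepsilon M))+\varepsilon^{-2})$ by the first case. The second uses independent data and $O(M/r)$ intervals, so it costs $O(\varepsilon^{-2}\log(1+M/r))$. The gaps between the reserved segments and the search range absorb the rounding caused by passing to odd and even times.

By Markov's inequality, a budget of $1/\eta$ times the bound on the expected cost is exceeded with probability at most $\eta$. Choosing $\eta$ small and $R$ large makes the total failure probability at most $1/10$. ∎

### A.5 Proofs of Proposition 1 and Corollary 1

(1) Use a grid of cubes of side $h\asymp\kappa^{1/b}$ with $Lh^b\le\kappa/2$. Let $\psi$ be the vector formed by an orthonormal basis of the polynomials of degree less than $b$ on the unit cube, transported affinely to each cell. Set $\Phi(x,y)=\psi(x)\otimes k_Y(y,\cdot)/\sup\|\psi\|_2$.

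Let $\Pi$ be the $L^2(F_X)$ projection onto piecewise polynomials. Assumption 2 gives $\mathbb E\|\Pi g\|^2\ge3\kappa^2/4$. The Gram matrix $\mathbb E[\psi\psi^\top\mid A_c]$ has eigenvalues at least $L^{-2}$, so
$$a_c^2\asymp\big\|\mathbb E[\psi\otimes g\mid A_c]\big\|^2\ge L^{-2}\,\mathbb E\big[\|\Pi g\|^2\mid A_c\big].$$
Since $q_c\asymp1/M$, averaging proves the claim. Together with Theorem 5.4, this proves part (1) of Theorems 5.1 and 5.2.

(2) Let $L(2h)^b=\kappa/2$. Take a maximal set of centers at mutual distances greater than $h$. It is finite, because the balls of radius $h/2$ around them are disjoint. Assign each point to a nearest center. Each cell contains a ball of radius $h/2$ and lies in one of radius $h$, so $q_c\asymp\varrho(h)\asymp1/M$. On each cell $g$ is within $\kappa/2$ of its average. With $\Phi=k_Y(y,\cdot)$, this gives $4\sum q_ca_c^2\ge3\kappa^2/4$. ∎

For Corollary 1, use $\Phi=k_Y(y,\cdot)$ and dyadic partitions with $M_n\to\infty$ and $M_n=O(\log n)$. Martingale convergence in $L^2$ gives $4\sum q_ca_c^2\to\Delta$. Assumption 4 therefore holds with $\varepsilon=\kappa^2/(8L)$ for all large $n$, and the terms involving $M_n$ in Theorem 5.4 are eventually negligible. ∎

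## Appendix B: Proofs of the Lower Bounds

### B.1 The priors

Let $F_X$ be uniform. Choose two responses whose embeddings are at distance $2\omega>0$, and call them $\pm1$. Fix a smooth nonzero $\varphi:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$. Divide $[0,1]^p$ into $M=k^p$ cubes, and let $\varphi_c$ be $\varphi$ rescaled to cube $c$. For $\sigma_c\in\{-1,0,1\}$, set
$$\mathbb E[y_t\mid x_t]=s_t\,a\sum_c\sigma_c\varphi_c(x_t),$$
where $s_t=-1$ for $t\le\tau$ and $s_t=1$ for $t>\tau$. By Taylor's theorem, Assumption 2 holds if $a\le c_0k^{-b}$, for a small constant $c_0\le1/2$. Moreover, $\Delta$ equals $4\omega^2a^2\|\varphi\|_2^2$ times the fraction of nonzero $\sigma_c$.

Draw the $\sigma_c$ independently, equal to $0$ with probability $1-\pi$ and to each of $\pm1$ with probability $\pi/2$. Let $P_\tau$ be the resulting law of everything a given procedure observes. Let $P_0$ be the law when all responses are fair signs, which is a null model. We use two kinds of prior.

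- The *dense* prior has $\pi=1$, $a=\kappa/(2\omega\|\varphi\|_2)$ and $k=\lfloor(c_0/a)^{1/b}\rfloor$. It is supported on $\mathcal C(\kappa)$, and $M\asymp N$.
- The *sparse* prior at scale $j$ has $k=2^j$, $a_j=c_02^{-jb}$ and $\pi_j=\kappa^2/(2\omega^2\|\varphi\|_2^2a_j^2)$. Let $\mathcal J$ be the set of $j$ with $\pi_j\le1/2$ and $\pi_j2^{jp}\ge400$. These conditions read $\kappa^{-2/(2b+p)}\lesssim2^j\lesssim\kappa^{-1/b}$, so $|\mathcal J|\asymp\log(1/\kappa)$. By Chebyshev's inequality, each of these priors gives $\mathcal C(\kappa)$ probability at least $0.99$.

Take $\tau_1=\lceil n/4\rceil$ and $\tau_2=\lfloor3n/4\rfloor$. A successful test separates $P_0$ from $P_{\tau_1}$ by at least $0.79$ in total variation. A successful localizer with $r\le n/20$ separates $P_{\tau_1}$ from $P_{\tau_2}$ by at least $0.78$. By the triangle and Pinsker inequalities, either task forces, for each of the priors,
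$$\max_{i=1,2}\mathrm{KL}(P_0\|P_{\tau_i})\ge0.3. \tag{5}$$

We also need a standard occupancy bound. If $D_w$ is the largest number of points in one cube among $w$ uniform points and $M\asymp N$, then
$$\mathbb ED_w\lesssim w/N+\log N,\qquad\text{and}\qquad \mathbb ED_w^2\le C_\delta\ \text{ if } w\le10N^{1-\delta/2}. \tag{6}$$
Both follow from $\mathbb P(D_w\ge i)\le M(w/M)^i/i!$.

Unless stated otherwise, we condition on the covariates and on the auxiliary randomness. Each request is then determined by earlier answers. For a request $t$ in cube $c$, put $u_t=s_t\varphi_c(x_t)y_t$. Let $\Lambda_c$ be the running sum of $\operatorname{artanh}(au_t)$ over requests in $c$. Its increments are at most $2a$ in absolute value. Let $m_c$ be the final number of requests in $c$.

### B.2 Information about the existence of a change

**Lemma B.1.** *For any procedure and any $\tau$,*
$$\mathrm{KL}(P_0\|P_\tau)\lesssim\begin{cases}a^4\,\mathbb E_0\sum_cm_c^2,&\pi=1,\\[2pt] \pi\,\mathbb E_0\sum_c\min\{a^4m_c^2,1\},&\pi\le1/2.\end{cases}$$

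*Proof.* Let $Z_c=\frac12[\prod(1+au_t)+\prod(1-au_t)]$, with products over requests in $c$. The likelihood ratio is $\prod_c(1-\pi+\pi Z_c)$. As processes in the number of requests, $Z_c$ and $\Lambda_c$ are $P_0$-martingales. A request in $c$ multiplies $Z_c$ by $1+au_t\tanh\Lambda_c$, where $\Lambda_c$ is the value before the request. The conditional expected increase in $-\log Z_c$ is therefore
$$-\tfrac12\log\big(1-a^2u_t^2\tanh^2\Lambda_c\big)\le a^2\Lambda_c^2. \tag{7}$$
Let $m\le\infty$ and $T=m_c\wedge m$. Let $Z'$ and $\Lambda'$ be the processes stopped after $m$ requests in $c$. The Burkholder–Davis–Gundy inequality bounds the fourth moment of the maximum of a martingale by a constant times the second moment of its quadratic variation. It gives $\mathbb E_0\max|\Lambda'|^4\lesssim a^4\mathbb E_0T^2$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_0[-\log Z']\le a^2\,\mathbb E_0\big[T\max|\Lambda'|^2\big]\lesssim a^4\,\mathbb E_0T^2. \tag{8}$$
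Taking $m=\infty$ proves the case $\pi=1$.

Now let $\pi\le1/2$. For $v\ge-1$,
$$\pi v-\log(1+\pi v)\le\pi\min\{v^2,|v|\}\le6\pi(\sqrt{1+v}-1)^2.$$
Since $\mathbb E_0Z_c=1$, the divergence is at most $6\pi\sum_c\mathbb E_0(\sqrt{Z_c}-1)^2$.

Take $m=\lfloor a^{-2}\rfloor$. We have $(\sqrt{Z_c}-1)^2\le(\sqrt{Z'}-1)^2+\mathbb I(m_c>m)(1+Z_c)$. The event $\{m_c>m\}$ is decided before request number $m+1$ in $c$ is answered, so optional stopping gives $\mathbb E_0[Z_c;\,m_c>m]=\mathbb E_0[Z';\,m_c>m]$. Using $Z'\le2+2(\sqrt{Z'}-1)^2$, we get
$$\mathbb E_0(\sqrt{Z_c}-1)^2\le3\,\mathbb E_0(\sqrt{Z'}-1)^2+3P_0(m_c>m).$$
Here $\mathbb E_0(\sqrt{Z'}-1)^2=2-2\mathbb E_0\sqrt{Z'}\le\mathbb E_0[-\log Z']$, and $P_0(m_c>m)\le\mathbb E_0T^2/m^2$. By (8), both are $O(a^4\mathbb E_0T^2)$. Finally, $a^4T^2\le\min\{a^4m_c^2,1\}$. ∎

**Proof of Theorem 5.1(2).** For a request $t$ and a scale $j$, let $v_j(t)$ be $a_j^2$ times the number of requests in the scale-$j$ cube containing $x_t$. Since $\pi_j\asymp\kappa^2/a_j^2$, (5) and Lemma B.1 give
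$$1\lesssim\kappa^2\,\mathbb E_0\sum_{t\text{ requested}}\min\{v_j(t),1/v_j(t)\}\qquad\text{for every }j\in\mathcal J.$$
The cubes are nested, so $v_{j+1}(t)\le4^{-b}v_j(t)$. Hence $\sum_j\min\{v_j(t),1/v_j(t)\}\le2/(1-4^{-b})$: each response is useful at only a bounded number of scales. All the expectations are under the same law $P_0$, so summing over $j$ gives $|\mathcal J|\lesssim\kappa^2B$. Thus
$$B\gtrsim\kappa^{-2}\log(1/\kappa). \tag{9}$$
Because (5) covers both tasks, (9) also holds for localization.

For the dense prior, $\sum_cm_c^2\le BD_n$. Then (5) and Lemma B.1 give $B\gtrsim\kappa^{-4}/\mathbb ED_n$, and (6) completes the proof. ∎

### B.3 Information about the location

Use the dense prior. Fix a window $I\subset[n/4,3n/4]$ of $w$ consecutive times, where $10r\le w\le n/2$. Let $Q$ be the law under which responses inside $I$ are fair signs, while those outside follow the model with a change in $I$. This law does not depend on the position of the change.

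The window contains at least $\max\{4,w/(3r)\}$ times spaced $2r+1$ apart. Fano's inequality shows that localization to accuracy $r$ forces
$$\max_{\tau\in I}\mathrm{KL}(P_\tau\|Q)\gtrsim\log(w/r). \tag{10}$$

**Lemma B.2.** *Let $D$ be the largest number of covariates from $I$ in one cube. Given the covariates, for every $\tau\in I$,*
$$\mathrm{KL}(P_\tau\|Q)\lesssim B\min\big\{a^2,\ a^4D^2,\ a^4D\log N\big\}.$$

*Proof.* Split $\Lambda_c=\Lambda_c^{\rm in}+\Lambda_c^{\rm out}$ according to whether requests lie in $I$. Under $P_\tau$, the posterior mean of $\sigma_c$ is $\theta_c=\tanh\Lambda_c$, and the predictive mean of a requested response is $as_t\varphi_c(x_t)\theta_c$. Under $Q$, the predictive mean is zero inside $I$ and $as_t\varphi_c(x_t)\tanh\Lambda_c^{\rm out}$ outside.

All these means lie in $[-1/2,1/2]$, where the divergence between two signs is at most $4/3$ times the squared difference of their means. Each request thus contributes $O(a^2)$ to the chain rule, which proves the first bound. More precisely,
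$$\mathrm{KL}(P_\tau\|Q)\lesssim a^2\,\mathbb E_\tau\Big[\sum_{\text{requests in }I}\theta_c^2+\sum_{\text{requests outside }I}(\Lambda_c^{\rm in})^2\Big], \tag{11}$$
with each term evaluated in the cube of the request, just before it is answered.

Under $P_\tau$, $\theta_c$ is a martingale started at zero. It moves only at requests in $c$, and then by at most $2a$. So at any stopping time $\mathbb E_\tau\theta_c^2\le4a^2\mathbb E_\tau m_c$. Each cube has at most $D$ requests in $I$, and hence the first sum has expectation at most $4a^2DB$.

For the second sum, $|\Lambda_c^{\rm in}|\le2aD$, which yields the second bound. For the third, we may assume $D\le a^{-2}$, since otherwise the first bound implies it. Given $\sigma$, the process $\Lambda_c^{\rm in}$ makes at most $D$ moves, each bounded by $2a$ and with conditional mean at most $2a^2$ in absolute value. The maximal Azuma–Hoeffding inequality and a union bound over cubes show that
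$$\mathbb E_\tau\max(\Lambda_c^{\rm in})^2\lesssim a^2D\log N+a^4D^2\lesssim a^2D\log N,$$
where the maximum is over cubes and steps. The second sum has at most $B$ terms, so the third bound follows. ∎

**Proof of Theorem 5.2(2).** Taking $w=\lfloor n/2\rfloor$ in (10) and using the first bound of Lemma B.2 gives $B\gtrsim\kappa^{-2}\log(n/r)$. With (9), $B$ is at least a constant times the first term of $\mathcal B(r)$. If $r\ge N/\kappa^2$, the second term is at most $\kappa^{-2}$, so this case is complete.

Next take $w=\max\{10r,\lfloor(n\wedge N)/2\rfloor\}$. The third bound and (6) give
$$B\gtrsim\frac{\kappa^{-4}\log(w/r)}{(w/N+\log N)\log N}\gtrsim\frac{\kappa^{-4}}{\log^2N}\log\Big(1+\frac{n\wedge N}r\Big).$$
For the last step, use $w\le10N$ when $r\le N$, and $w=10r$ when $r>N$. As $\log N\asymp\log(1/\kappa)$, this proves the general lower bound.

Finally, if $r\le N^{1-\delta}$, take $w=\max\{10r,\lfloor(n\wedge\sqrt{rN})/2\rfloor\}\le10N^{1-\delta/2}$. The second bound and (6) give $B\ge c_\delta\kappa^{-4}\log(w/r)$, and $\log(w/r)\gtrsim\log(1+(n\wedge N)/r)$. ∎

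### B.4 Proof of Theorem 5.3

(1) Use the dense prior, and do not condition on the covariates. For a pairwise procedure, the cube of each new request is uniform and independent of the past. At every step $\sum_c\mathbb E_0\Lambda_c^2\le4a^2B$. By (7), $\mathrm{KL}(P_0\|P_\tau)\le4a^4B^2/M$. Now (5) gives $B\gtrsim\sqrt N/\kappa^2$.

(2) Reading all pairs is a pairwise procedure with $B=n$, which gives the detection claim. For localization take $w=10r$, and read all responses outside $I$ before those inside. The second sum in (11) then vanishes. For each of the $w$ remaining requests, the expected number of earlier requests in its cube is at most $n/M$, so $\mathbb E_\tau\theta_c^2\le\min\{1,4a^2n/M\}$. Hence
$$\mathrm{KL}(P_\tau\|Q)\lesssim r\min\{\kappa^2,\kappa^4n/N\}\asymp r/r_* ,$$
and (10) gives $r\gtrsim r_*$. ∎
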